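\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Tight Bounds for\\ Machine Unlearning via Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Canonne showed that, for Lipschitz convex losses in dimension $d$, unlearning based on $(\eps,\delta)$-differential privacy can remove $\Theta(\eps n\alpha/\sqrt{d\log(1/\delta)})$ of $n$ training points at excess population risk $\alpha$. We give a short, self-contained proof of both directions. The impossibility direction previously went through fingerprinting codes and a chain of reductions. Here it comes from estimating one inner product in two ways, using the fact that uncorrelated jointly Gaussian vectors are independent. The argument works directly with i.i.d.\ samples and allows $\eps\gg1$. It covers every unlearning algorithm that ignores which points are deleted. We also show that the original wording, which only forbids side information, is too broad to be true.
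\end{abstract}

\section{Introduction}

People whose data are used to train a model have two separate worries: the model may disclose something about them, and they may be unable to take their contribution back. \emph{Differential privacy} (DP)~\cite{DMNS06} addresses the first, and \emph{machine unlearning}~\cite{CY15} the second. In the formulation of Sekhari, Acharya, Kamath, and Suresh~\cite{SAKS21}, a learning algorithm $A$ is paired with an unlearning algorithm $\bar A$. After $\bar A$ has processed a deletion request, the model must be distributed nearly as it would be had the deleted points been absent from the start. The \emph{deletion capacity} is the largest number of points that can be removed while the excess population risk stays at most $\alpha$.

The two notions meet when $A$ is private for groups of $m$ records, because $\bar A$ can then honor $m$ deletions without looking at them. Huang and Canonne~\cite{HC23} determined the capacity available in this way for Lipschitz convex losses.

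Their answer is a simple formula, but its proof is long once the imported results are unpacked. The algorithm is taken from~\cite{FKT20}. The impossibility result starts from the lower bound of Steinke and Ullman for one-way marginals~\cite{SU16}, which rests on robust fingerprinting codes of optimal length~\cite{Tar08,BUV14}. Four reductions follow: to larger datasets, from mean estimation to linear optimization, from one record to $m$ records, and from empirical to population risk. The last of these is omitted in~\cite{HC23}. This suggests a question: \emph{can the deletion capacity be derived directly from the definitions?}

\subsection{Our contributions}

We give such a derivation. Call a pair $(A,\bar A)$ \emph{oblivious} if $\bar A$ uses nothing about a deletion request except its size. This includes the DP-based algorithms of~\cite{SAKS21,HC23}.

\begin{theorem}[Main theorem of~\cite{HC23} (Informal; see Theorems~\ref{thm:lower} and~\ref{thm:upper})]\label{thm:main}
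Let $n^{-1/2}\lesssim\alpha\le1/10$, $\delta\le n^{-1-\Omega(1)}$, and $\eps\le\log(1/\delta)\le d$. For every $1$-Lipschitz convex loss on a convex subset of $\R^d$ of diameter $O(1)$, some oblivious $(\eps,\delta)$-unlearning pair with no side information has deletion capacity at least of order
\[
\frac{\eps n\alpha}{\sqrt{d\log(1/\delta)}},
\]
up to rounding. There is a $1$-Lipschitz linear loss for which no oblivious pair exceeds this order.
\end{theorem}

The simplification lies mainly in the impossibility half. Let $\theta,z_1,\dots,z_J$ be i.i.d.\ Gaussian vectors, and suppose that a model $w$ is computed from the noisy copies $\theta+z_b$. Write
\begin{equation}\label{eq:idea}
\theta=z_1+\dots+z_J+R .
\end{equation}
The remainder $R$ is uncorrelated with every $\theta+z_b$, so it is independent of $w$. An accurate model is aligned with $\theta$, and by~\eqref{eq:idea} it must then be aligned with some $z_b$. That is impossible if the records depending on $z_b$ are few enough to be unlearned. This observation replaces the fingerprinting code. We apply it to an i.i.d.\ sample and to the linear loss itself, so we need no intermediate theorem about marginals, mean estimation, or empirical risk.

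The proof also shows that for large $\eps$ the factor $\log(1/\delta)$ should be replaced by $\log(e^\eps/\delta)$.

\paragraph{A correction to the statement.} The impossibility result of~\cite{HC23} is worded for all pairs that take no side information. Its proof treats algorithms that are DP at distance $m$, and the abstract likewise speaks of DP-based algorithms. The broader wording is false, because a model can carry the side information inside itself (Proposition~\ref{prop:counter}). We therefore prove the result for oblivious pairs, which may store any side information they like. The same proof covers every algorithm that is DP at distance $m$.

\subsection{Related work}

Fingerprinting entered differential privacy with Bun, Ullman, and Vadhan~\cite{BUV14}. Testing the inner product of an output with a centered record goes back to~\cite{Tar08,DSSUV15}; see~\cite{KLSU19} for Gaussian data. The idea of gaining a factor $\sqrt{\log(1/\delta)}$ from groups of about $\log(1/\delta)/\eps$ records is due to Steinke and Ullman~\cite{SU16}. The linear loss and the dilution of the data by uninformative records appear in Bassily, Smith, and Thakurta~\cite{BST14}. We use all of these ideas.

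The closest earlier bound for i.i.d.\ samples is that of Cai, Wang, and Zhang~\cite{CWZ21}. They obtain the factor $\sqrt{\log(1/\delta)}$ for mean estimation when $\eps\le1$, by resampling and thinning the rows of a robust fingerprinting code, which they use as a black box. Our random labels are a version of their resampling. We also give each record its own noise. This lets us split up a row that is drawn too often, so a variance computation replaces the binomial tail bound and $\eps\le1$ is no longer needed.

Two works are closest in method. Narayanan~\cite{Nar23} simplifies fingerprinting arguments by means of conjugate priors. Feldman, Lyu, and Talwar~\cite{FLT26} combine a Gaussian prior with a strong data processing inequality, and obtain bounded records as functions of Gaussian ones. Neither obtains the factor $\sqrt{\log(1/\delta)}$. The independence in~\eqref{eq:idea} is a classical form of Gaussian conjugacy. As far as we know, its use as a pointwise substitute for a fingerprinting code is new, as is the splitting of rows.

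We claim no new idea for the algorithmic half. Optimal rates for private stochastic convex optimization are proved in~\cite{BFTT19,FKT20,BFGT20,GLL22}. We give a stripped-down version of the argument of Bassily, Feldman, Guzm\'an, and Talwar~\cite{BFGT20}, together with the usual stability~\cite{BE02} and Gaussian privacy-loss~\cite{BS16} computations. Using full, unnormalized gradients avoids subsampling and handles deletions directly.

Unlearning algorithms that do use the deleted points are studied in~\cite{SAKS21,RKL26}, among others. The impossibility result for DP-based unlearning in~\cite{SAKS21} explicitly excludes them.

\subsection{Organization of the paper}

Section~\ref{sec:prelims} fixes the definitions, Section~\ref{sec:main} states the results and explains their hypotheses, and Section~\ref{sec:discussion} discusses what remains open. Appendices~\ref{app:lower} and~\ref{app:upper} prove the two halves of Theorem~\ref{thm:main}, and Appendix~\ref{app:counter} contains the counterexamples. No proof relies on a result of the papers cited above.

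\section{Preliminaries}\label{sec:prelims}

Norms are Euclidean, logarithms are natural, and all maps and events are taken to be measurable. A dataset is a sequence $S=(x_1,\dots,x_n)$ of records from a set $\cX$. A request $U$ specifies some positions of $S$ along with their records, and $S\setminus U$ is the sequence that remains.

\subsection{Differential Privacy}

Let $\eps>0$ and $0\le\delta<1$. Random variables $Y,Y'$ are \emph{$(\eps,\delta)$-close} if, for every set $E$,
\[
\Pr[Y\in E]\le e^\eps\Pr[Y'\in E]+\delta
\quad\text{and}\quad
\Pr[Y'\in E]\le e^\eps\Pr[Y\in E]+\delta .
\]
An algorithm $M$ is \emph{$(\eps,\delta)$-DP at distance $m$} if $M(S)$ and $M(S')$ are $(\eps,\delta)$-close whenever $S$ and $S'$ differ in at most $m$ positions. Throughout,
\[
\Lambda=\log(e^\eps/\delta)=\eps+\log(1/\delta).
\]

\subsection{Learning}

The parameter space $\cW\subseteq\R^d$ is compact and convex, with diameter $D>0$. The Euclidean projection $\Pi$ onto $\cW$ is $1$-Lipschitz. The loss $f(w,x)$ is convex and $1$-Lipschitz in $w$; other Lipschitz constants follow by scaling. A distribution $\cD$ on $\cX$ has population risk $F(w)=\E_{x\sim\cD}f(w,x)$, with minimum $F^*=F(w^*)$ over $\cW$.

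We fix a subgradient $\nabla f(w,x)$ of norm at most $1$ for each $w$ and $x$. One exists because $w\mapsto\min_{v\in\cW}\{f(v,x)+\|w-v\|\}$ is a convex $1$-Lipschitz extension of $f(\cdot,x)$ to $\R^d$.

\subsection{Unlearning}

The first two definitions follow~\cite{SAKS21,HC23}. Here $T(S)$ is the side information stored at training time.

\begin{definition}[Unlearning]
A pair $(A,\bar A)$ is \emph{$(\eps,\delta)$-unlearning for $m$ deletions} if, for all $S\in\cX^n$ and all requests with $|U|\le m$, the models
\[
\bar A(U,A(S),T(S))\quad\text{and}\quad\bar A(\emptyset,A(S\setminus U),T(S\setminus U))
\]
are $(\eps,\delta)$-close. The pair is \emph{lazy} if an empty request leaves the model unchanged.
\end{definition}

\begin{definition}[Deletion capacity]
The capacity $m^{A,\bar A}_{\eps,\delta}(\alpha)$ is the largest $m\le n$ for which the pair is $(\eps,\delta)$-unlearning for $m$ deletions and, for every $\cD$ and $S\sim\cD^n$,
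\[
\E\Big[\max_{|U|\le m}F\big(\bar A(U,A(S),T(S))\big)\Big]-F^*\le\alpha .
\]
It is $0$ if there is no such $m$.
\end{definition}

\begin{definition}[Oblivious pair]
A pair is \emph{oblivious} if $\bar A(U,\cdot,\cdot)$ depends on $U$ only through $|U|$.
\end{definition}

\section{Main result}\label{sec:main}

The following two theorems correspond to Theorems~3.1 and~3.2 of~\cite{HC23}. They imply Theorem~\ref{thm:main}, since in its range both $\Lambda$ and $\min\{d,\Lambda\}$ lie between $\log(1/\delta)$ and $2\log(1/\delta)$.

\begin{theorem}[Deletion capacity, Lower Bound]\label{thm:lower}
Let $\eps>0$, $0<\delta<1$, and $\alpha\ge6D/\sqrt n$. For every $1$-Lipschitz convex loss there is a learning algorithm $A$ such that the lazy pair with $\bar A(U,A(S),T(S))=A(S)$ satisfies
\[
m^{A,\bar A}_{\eps,\delta}(\alpha)\ge\min\left\{n,\left\lfloor\frac{\eps n\alpha}{3D\sqrt{d\Lambda}}\right\rfloor\right\}.
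\]
\end{theorem}

\begin{theorem}[Deletion capacity, Upper Bound]\label{thm:upper}
Let $\cW=\cX$ be the unit ball of $\R^d$, where $d\ge2$, and let $f(w,x)=-\ip wx$. Let $\gamma>0$, $0<\alpha\le1/10$, $0<\eps\le d$, and $0\le\delta\le(16n)^{-1-\gamma}$. Then every oblivious pair satisfies
\[
m^{A,\bar A}_{\eps,\delta}(\alpha)\le C_\gamma\,\frac{\eps n\alpha}{\sqrt{d\min\{d,\Lambda\}}},
\]
where $C_\gamma$ depends only on $\gamma$.
\end{theorem}

The statements in~\cite{HC23} leave the range of the parameters implicit. The conditions $\alpha\gtrsim D/\sqrt n$, $\alpha\le1/10$, and $\delta\le n^{-1-\Omega(1)}$ all occur in the proofs there, and the lower bound imported there assumes $\eps<1$.

The remaining conditions of Theorem~\ref{thm:main} are needed for its formula to be correct. If $\log(1/\delta)\ll\eps\le d$, then Theorem~\ref{thm:upper} shows that the capacity is of smaller order. If $\log(1/\delta)\gg d$, then it is of larger order for every linear loss (Remark~\ref{rem:pure}). Finally, ``oblivious'' cannot be replaced by ``without side information'':

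\begin{proposition}[Forbidding side information is not enough]\label{prop:counter}
Let $4D/\sqrt n\le\alpha\le D$. For every $1$-Lipschitz linear loss there is a lazy pair that takes no side information, unlearns exactly, and has deletion capacity at least $\lfloor\alpha n/(2D)\rfloor$, in every dimension.
\end{proposition}

\section{Discussion and future work}\label{sec:discussion}

The proof of Theorem~\ref{thm:upper} accounts for each factor in the capacity. A pair that hides $m$ records also hides, more weakly, a block of about $m\log(1/\delta)/\eps$ records. By~\eqref{eq:idea}, learning a direction takes about $\sqrt{d/\log(1/\delta)}$ such blocks. At accuracy $\alpha$, these blocks may have to fit among only about $\alpha n$ informative records.

We have treated only the main theorem of~\cite{HC23}, and not its results on strongly convex losses or composition. Our constants are far from optimal. It would be interesting to know whether~\eqref{eq:idea} gives the sharp constant, and whether it has an analogue for covariance estimation.

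\paragraph{A closing remark.} The model in Proposition~\ref{prop:counter} reveals the exact sum of the training records' gradients. Thus forbidding side information does not by itself protect the data. The price in Theorem~\ref{thm:main} is the price of not looking at the deleted points.

\begin{thebibliography}{99}\small

\bibitem{BFGT20} R.~Bassily, V.~Feldman, C.~Guzm\'an, and K.~Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. \emph{NeurIPS}, 2020.

\bibitem{BFTT19} R.~Bassily, V.~Feldman, K.~Talwar, and A.~Thakurta. Private stochastic convex optimization with optimal rates. \emph{NeurIPS}, 2019.

\bibitem{BST14} R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. \emph{FOCS}, 2014.

\bibitem{BE02} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research} 2, 2002.

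\bibitem{BS16} M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. \emph{TCC}, 2016.

\bibitem{BUV14} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.

\bibitem{CWZ21} T.~T.~Cai, Y.~Wang, and L.~Zhang. The cost of privacy: Rates of convergence for parameter estimation with differential privacy. arXiv:1902.04495. A version appeared in \emph{Annals of Statistics}, 2021.

\bibitem{CY15} Y.~Cao and J.~Yang. Towards making systems forget with machine unlearning. \emph{IEEE Symposium on Security and Privacy}, 2015.

\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

\bibitem{DSSUV15} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. \emph{FOCS}, 2015.

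\bibitem{FKT20} V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in linear time. \emph{STOC}, 2020.

\bibitem{FLT26} V.~Feldman, X.~Lyu, and K.~Talwar. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744, 2026.

\bibitem{GLL22} S.~Gopi, Y.~T.~Lee, and D.~Liu. Private convex optimization via exponential mechanism. \emph{COLT}, 2022.

\bibitem{HT10} M.~Hardt and K.~Talwar. On the geometry of differential privacy. \emph{STOC}, 2010.

\bibitem{HC23} Y.~Huang and C.~L.~Canonne. Tight bounds for machine unlearning via differential privacy. arXiv:2309.00886, 2023. Also published in the \emph{Journal of Privacy and Confidentiality}; our comments and theorem numbers refer to the arXiv text.

\bibitem{KLSU19} G.~Kamath, J.~Li, V.~Singhal, and J.~Ullman. Privately learning high-dimensional distributions. \emph{COLT}, 2019.

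\bibitem{Nar23} S.~Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289, 2023.

\bibitem{RKL26} M.~Regehr, G.~Kamath, and A.~Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527, 2026.

\bibitem{SAKS21} A.~Sekhari, J.~Acharya, G.~Kamath, and A.~T.~Suresh. Remember what you want to forget: Algorithms for machine unlearning. \emph{NeurIPS}, 2021. arXiv:2103.03279.

\bibitem{SU16} T.~Steinke and J.~Ullman. Between pure and approximate differential privacy. \emph{Journal of Privacy and Confidentiality} 7(2), 2016.

\bibitem{Tar08} G.~Tardos. Optimal probabilistic fingerprint codes. \emph{Journal of the ACM} 55(2), 2008.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)}\label{app:lower}

The algorithm is noisy gradient descent on the sum $f_S=\sum_{x\in S}f(\cdot,x)$, with subgradient $\nabla f_S=\sum_{x\in S}\nabla f(\cdot,x)$. Put
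\[
\tau=\frac{2D^2}{n\alpha},\qquad\eta=\frac{\tau}{n^2},\qquad\sigma=\frac{D}{n\sqrt d}.
\]
Fix $w_1\in\cW$ and draw independent $\xi_t\sim\cN(0,I_d)$. For $t=1,\dots,n^2$ let
\[
y_t=w_t-\eta\nabla f_S(w_t)+\sigma\xi_t,\qquad w_{t+1}=\Pi(y_t).
\]
The output $A(S)$ is the average of $w_1,\dots,w_{n^2}$. On a dataset with fewer than $n$ records, $A$ uses the same $\eta$, $\sigma$, and number of steps.

\paragraph{Unlearning.} Let $|U|\le\eps n\alpha/(3D\sqrt{d\Lambda})$. Let $P$ and $Q$ be the laws of $(y_t)_t$ on the inputs $S$ and $S\setminus U$, in either order. Given the past, $y_t$ is Gaussian with covariance $\sigma^2I_d$ under both laws. Write $\sigma v_t$ for its mean under $P$ minus its mean under $Q$. Then $\|v_t\|\le\eta|U|/\sigma$, so
\[
\sum_t\|v_t\|^2\le\Big(\frac{2D\sqrt d\,|U|}{n\alpha}\Big)^2\le\rho:=\frac{\eps^2}{2\Lambda}.
\]
Under $P$, the log-likelihood ratio is $Z=\log\frac{dP}{dQ}=\sum_t\big(\ip{v_t}{\xi_t}+\frac12\|v_t\|^2\big)$. For $s>0$, the variable $\exp\sum_t\big(s\ip{v_t}{\xi_t}-\frac{s^2}2\|v_t\|^2\big)$ has mean $1$, as one sees by integrating out the $\xi_t$ from last to first. Hence $\E e^{sZ}\le e^{(s^2+s)\rho/2}$. Markov's inequality with $s=\eps/\rho$ gives
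\[
P(Z>\eps)\le e^{\eps/2-\Lambda}\le\delta .
\]
Therefore $P(E)\le e^\eps Q(E)+\delta$ for every $E$. The output is a function of $(y_t)_t$, so $A(S)$ and $A(S\setminus U)$ are $(\eps,\delta)$-close.

\paragraph{Empirical risk.} Let $S\sim\cD^n$. Expanding the square and using convexity,
\[
\E\|w_{t+1}-w^*\|^2\le\E\|w_t-w^*\|^2-2\eta\,\E[f_S(w_t)-f_S(w^*)]+\eta^2n^2+\sigma^2d .
\]
Summing over the $n^2$ steps and applying Jensen's inequality gives
\begin{equation}\label{eq:emp}
\frac1n\E f_S(A(S))-F^*\le\frac{2D^2+\tau^2}{2\tau n}\le\frac\alpha2+\tau .
\end{equation}

\paragraph{Population risk.} Let $S'$ be $S$ without $x_i$, and let $w'_t$ be the iterates on $S'$ with the same noise. Subgradients of the convex function $f_{S'}$ are monotone, so
\[
\ip{w_t-w'_t}{\nabla f_S(w_t)-\nabla f_{S'}(w'_t)}\ge\ip{w_t-w'_t}{\nabla f(w_t,x_i)}\ge-\|w_t-w'_t\| .
\]
Thus $\Delta_t=\|w_t-w'_t\|$ satisfies $\Delta_1=0$ and $\Delta_{t+1}^2\le\Delta_t^2+2\eta\Delta_t+4\eta^2n^2$. Summing shows that $\Delta=\max_t\Delta_t$ satisfies $\Delta^2\le2\tau\Delta+4\tau^2$. Hence $\|A(S)-A(S')\|\le\Delta\le4\tau$. Since $A(S')$ is independent of $x_i$,
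\[
\E F(A(S))\le\E F(A(S'))+4\tau=\E f(A(S'),x_i)+4\tau\le\E f(A(S),x_i)+8\tau .
\]
Average over $i$ and use~\eqref{eq:emp}. The excess risk is at most $\alpha/2+9\tau$, which is at most $\alpha$ because $\alpha^2\ge36D^2/n$. As $\bar A$ returns $A(S)$ on every request, the theorem follows.\qed

\section{Proof of Theorem~\ref{thm:upper} (Upper Bound)}\label{app:upper}

Fix an oblivious pair with capacity $m\ge1$. Let $M(S)$ be the model it outputs after a request of size $m$; by obliviousness, it does not matter which request. Then $M$ has expected excess risk at most $\alpha$ for every $\cD$. For a parameter $\lambda>0$, put $k=m\lceil\lambda/(2\eps)\rceil$. Since $\eps+\lambda\le3\eps\lceil\lambda/(2\eps)\rceil$,
\begin{equation}\label{eq:mk}
m\le\frac{3\eps k}{\eps+\lambda}.
\end{equation}
The unlearning guarantee enters only through the following form of group privacy.

\begin{lemma}[Erasing a block]\label{lem:erase}
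For every set $B$ of at most $k$ positions there is a $\cW$-valued algorithm $M_B$ that does not read the records in $B$ and satisfies, for all $S$ and $E$,
\[
\Pr[M(S)\in E]\le e^\lambda\big(e^\eps\Pr[M_B(S)\in E]+2|B|\delta\big).
\]
\end{lemma}

\begin{proof}
If $B$ is empty, take $M_B=M$. Otherwise cover $B$ by $r=\lceil|B|/m\rceil$ sets $U_1,\dots,U_r$ of exactly $m$ positions each. Let $S_j$ be $S$ with the records in $U_1\cup\dots\cup U_j$ replaced by $0$, and write $M'(\cdot)=\bar A(\emptyset,A(\cdot),T(\cdot))$. Since $S_{j-1}\setminus U_j=S_j\setminus U_j$, consecutive terms of
\[
M(S_0),\ M'(S_0\setminus U_1),\ M(S_1),\ M'(S_1\setminus U_2),\ \dots,\ M(S_{r-1}),\ M'(S_{r-1}\setminus U_r)
\]
are $(\eps,\delta)$-close. Let $M_B(S)$ be the last term. Chaining the $2r-1$ inequalities gives
\[
\Pr[M(S)\in E]\le e^{(2r-2)\eps}\big(e^\eps\Pr[M_B(S)\in E]+2r\delta\big).
\]
Finally, $(2r-2)\eps\le\lambda$ and $r\le|B|$.
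\end{proof}

If $M$ is instead assumed to be DP at distance $m$, the chain $M(S_0),\dots,M(S_r)$ proves the same lemma.

\subsection{The main argument}

Assume that $d\ge10^6(1+\eps)$. This is automatic when $\eps=O(1)$, $\log(1/\delta)=O(d)$, and $n$ is large; the other case is treated in Section~\ref{app:small}. Set
\[
\lambda=\min\Big\{\frac{\gamma}{1+\gamma}\log\frac1\delta,\ \frac d{10^6}\Big\},\qquad p=10\alpha,\qquad N=\Big\lceil\frac{2pn}k\Big\rceil .
\]
The hypothesis on $\delta$ gives $16n\delta\le\delta^{\gamma/(1+\gamma)}\le e^{-\lambda}$.

\paragraph{The sample.} Let $\theta,g_1,\dots,g_N,h_1,\dots,h_n$ be independent $\cN(0,I_d/d)$ vectors. Independently, draw i.i.d.\ labels $c_1,\dots,c_n$ that take each value in $\{1,\dots,N\}$ with probability $p/N$, and the value $0$ otherwise. Put
\[
x_i=\begin{cases}\Pi\big(\theta+\frac1{10}(g_{c_i}+h_i)\big)&\text{if }c_i\ne0,\\[2pt] 0&\text{if }c_i=0.\end{cases}
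\]
Let $S=(x_1,\dots,x_n)$, $w=M(S)$, and $u=\Pi(\theta)$. We estimate $\E\ip wu$ in two ways.

\paragraph{Accuracy makes $\ip wu$ large.} Given $\theta$ and the $g_j$, the records are i.i.d.\ with mean $p\mu$, where $\mu$ is the conditional mean of a record with nonzero label. For this distribution $F(w)-F^*\ge F(w)-F(u)=p\ip{u-w}\mu$. Hence $\E\ip{u-w}\mu\le\alpha/p=0.1$.

Since $\Pi$ is $1$-Lipschitz, $\E\|u-\mu\|\le\frac1{10}\E\|g_1+h_1\|\le0.15$. Since $\|\theta\|^2$ has mean $1$ and variance $2/d$, we have $\E\|u\|^2=\E\min\{1,\|\theta\|^2\}\ge1-\sqrt{2/d}\ge0.9$. Using $\|u-w\|\le2$, we get
\begin{equation}\label{eq:large}
\E\ip wu=\E\|u\|^2-\E\ip{u-w}\mu-\E\ip{u-w}{u-\mu}\ge0.9-0.1-0.3=\frac12 .
\end{equation}

\paragraph{Unlearning makes $\ip wu$ small.} Divide the positions with nonzero label into \emph{blocks}, each with a \emph{key}:
\begin{itemize}
\item If label $j$ occurs between $1$ and $k$ times, its positions form one block, with key $g_j$.
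\item If it occurs more than $k$ times, each of its positions $i$ is a block by itself, with key $h_i$.
\end{itemize}
Call the blocks $B_1,\dots,B_J$ and their keys $z_1,\dots,z_J$. Each block has at most $k$ positions, and its key affects no record outside it.

The number $K$ of occurrences of a given nonzero label is binomial, with $\operatorname{Var}K\le\E K\le k/2$. When $K>k$ we have $(K-\E K)^2\ge K^2/4\ge Kk/4$. Hence $\E[K\mathbf 1_{K>k}]\le4\operatorname{Var}(K)/k\le2$, and so
\[
\E J\le3N .
\]

Now condition on the labels, and define $R$ by
\begin{equation}\label{eq:key}
\tfrac1{10}\theta=z_1+\dots+z_J+R .
\end{equation}
The sample is a function of the vectors $\theta+\frac1{10}z_b$ and of those $g_j$ and $h_i$ that are not keys. These vectors and $R$ are jointly Gaussian. Moreover, $R$ is uncorrelated with all of them, because
\[
\operatorname{Cov}\big(R,\ \theta+\tfrac1{10}z_b\big)=\big(\tfrac1{10}-\tfrac1{10}\big)I_d/d=0 .
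\]
So $R$ is independent of $S$, and hence of $w$. It follows that $\E\ip wR^2\le(J+1)/d$.

Let $t=\sqrt{2(\lambda+\eps+\log(24N))/d}$. The model $M_{B_b}(S)$ is independent of $z_b$ and has norm at most $1$. Its inner product with $z_b$ therefore exceeds $t$ with probability at most $e^{-dt^2/2}$. Apply Lemma~\ref{lem:erase} with $E=\{v:\ip v{z_b}>t\}$ for each fixed value of the Gaussian vectors, and average. Summing over the blocks gives
\[
\sum_b\Pr[\ip w{z_b}>t]\le Je^{\lambda+\eps-dt^2/2}+2n\delta e^\lambda\le\frac J{24N}+\frac18 .
\]

We always have $\ip wu\le1$. If no $\ip w{z_b}$ exceeds $t$, then~\eqref{eq:key} gives $\ip wu\le10(Jt+|\ip wR|)$, since $u=a\theta$ for some $a\in[0,1]$. Averaging over the labels as well,
\begin{equation}\label{eq:small}
\E\ip wu\le10\Big(3Nt+\sqrt{\frac{3N+1}d}\Big)+\frac18+\frac18\le40Nt+\frac14 ,
\end{equation}
where the last step uses $t\ge2/\sqrt d$.

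\paragraph{Solving for $m$.} Together, \eqref{eq:large} and~\eqref{eq:small} give $Nt\ge1/160$, that is,
\begin{equation}\label{eq:dim}
d\le51200\,N^2\big(\lambda+\eps+\log(24N)\big).
\end{equation}
This rules out $N=1$, because $\lambda+\eps+\log24\le5d/10^6$. Hence $2pn/k>1$, and $N\le4pn/k\le4n$. In particular $\log(24N)\le2\log(16n)\le2\log(1/\delta)$, so the last factor in~\eqref{eq:dim} is at most $3\Lambda$.

Write $\ell=\min\{d,\Lambda\}$. Then $N\ge\frac1{400}\sqrt{d/\ell}$, by~\eqref{eq:dim} if $\ell=\Lambda$ and trivially if $\ell=d$. The choice of $\lambda$ gives $\eps+\lambda\ge c\ell$ with $c=\min\{\gamma/(1+\gamma),10^{-6}\}$. By~\eqref{eq:mk},
\[
m\le\frac{3\eps}{c\ell}\cdot\frac{40\alpha n}N\le\frac{48000}c\cdot\frac{\eps n\alpha}{\sqrt{d\ell}},
\]
as required.

\subsection{Small dimension}\label{app:small}

When $d<10^6(1+\eps)$, the standard packing argument~\cite{HT10} is enough. Take $\lambda=0.1$. Choose a set $V$ of unit vectors at mutual distance at least $2s$, with $e^\eps/|V|\le0.56$, as follows.
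\begin{itemize}
\item If $\eps\le0.1$, take two antipodal points and $s=1$.
\item If $0.1<\eps\le d$, take $s=1/30$ and lift a maximal $\frac1{15}$-separated subset of the unit ball of $\R^{d-1}$ to the upper hemisphere. Comparing volumes gives $|V|\ge15^{d-1}\ge2e^d$.
\end{itemize}
Put $p=10\alpha/s^2$. We claim that $k\le25pn$. If $p>1$, then $\eps>0.1$, so $k=m\le n$ and the claim holds.

Otherwise, draw $v$ uniformly from $V$, and let each record independently equal $v$ with probability $p$ and $0$ otherwise. Accuracy gives $\E\|M(S)-v\|^2\le2\E[1-\ip{M(S)}v]\le2\alpha/p=s^2/5$. Let $B$ be the set of positions of the nonzero records. Given $B$ with $|B|\le k$, the model $M_B(S)$ is independent of $v$. Markov's inequality and Lemma~\ref{lem:erase} now give
\[
0.8\le\Pr[\|M(S)-v\|<s]\le\frac{pn}k+e^{0.1}\Big(\frac{e^\eps}{|V|}+2n\delta\Big)\le\frac{pn}k+0.76 ,
\]
which proves the claim. Since $\eps+\lambda>d/10^7$, inequality~\eqref{eq:mk} yields $m=O(\eps n\alpha/d)$. This completes the proof of Theorem~\ref{thm:upper}.\qed

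\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Sekhari et al.~\cite[Section~3.1]{SAKS21} observe that an average can be unlearned exactly by subtraction. We store the required sum in a small perturbation of the model.

Passing to the affine hull, assume that $\cW$ has nonempty interior and that $f(w,x)=\ip w{\phi(x)}$ with $\|\phi(x)\|\le1$. Write $s_S=\sum_{x\in S}\phi(x)$ and $\beta=D/(2\sqrt n)$. Let $V$ be a finite $\beta$-net of $\cW$ made of interior points. Choose $0<\kappa\le\beta/n$ so that the closed balls of radius $\kappa n$ around the points of $V$ are disjoint and lie in $\cW$.

For $\|s\|\le n$, let $v(s)$ minimize $\ip vs$ over $V$, with ties broken in a fixed order, and put $\Psi(s)=v(s)+\kappa s$. The ball containing $\Psi(s)$ determines $v(s)$, so $\Psi$ is injective. Define
\[
A(S)=\Psi(s_S),\qquad\bar A(U,w)=\Psi\big(\Psi^{-1}(w)-s_U\big).
\]
Then $\bar A(U,A(S))=A(S\setminus U)$. The pair is thus lazy, takes no side information, and unlearns exactly.

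Let $|U|\le m$, $w=A(S\setminus U)$, and $\mu=\E_{x\sim\cD}\phi(x)$. By construction $\ip{w-w^*}{s_{S\setminus U}/n}\le2\beta$, so
\[
F(w)-F^*=\ip{w-w^*}\mu\le2\beta+D\|\mu-s_S/n\|+Dm/n .
\]
The right side does not depend on $U$, and its expectation is at most $2D/\sqrt n+Dm/n$. This is at most $\alpha$ when $m\le\alpha n/(2D)$.\qed

\begin{remark}[Very small $\delta$]\label{rem:pure}
In the same setting, let $A(S)$ minimize $\ip{\cdot}{s_S+\zeta}$ over $\cW$, where $\zeta$ has density proportional to $e^{-\eps\|\zeta\|/m}$, as in~\cite{HT10}. Let $\bar A$ return the model unchanged. By the triangle inequality, this oblivious pair is $(\eps,0)$-unlearning for $m$ deletions. Since $\E\|\zeta\|=dm/\eps$, its excess risk is at most $D/\sqrt n+Ddm/(\eps n)$. So for $\eps\le d$, every linear loss admits capacity at least $\lfloor\eps n\alpha/(2Dd)\rfloor$, and the minimum in Theorem~\ref{thm:upper} cannot be removed.
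\end{remark}

\end{document}
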